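\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Critical statistics of softly confined $\beta$-ensembles,\\ with and without a hard edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Hermitian and chiral $\beta$-ensembles, for every $\beta>0$, with an even potential satisfying $x(xV')'\to2/\gamma$, so that $V(x)\sim\gamma^{-1}\log^2x$. All results concern the bulk of the spectrum in the thermodynamic limit. For every $\gamma$ the Hermitian number variance is asymptotic to $\chi L$, where $\chi>0$ depends only on $\beta$ and $\gamma$, while the chiral number variance is bounded. For small $\gamma$ and large $L$, with no relation imposed between them, the Hermitian number variance is asymptotic to $\frac{2}{\beta\pi^2}\log\frac{\sinh gL}{g}$, with $g=\beta\gamma/2$. The hard edge replaces $\sinh$ by $\tanh$. As $\gamma\to0$ we obtain $\chi\sim\gamma/\pi^2$, and the probability of a long gap in the Hermitian spectrum decays at a rate asymptotic to $1/2\chi$.
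\end{abstract}

\section{Introduction}

At a mobility edge the number variance is expected to grow as $\chi L$, and the probability of a long gap to decay exponentially, at a rate close to $1/2\chi$ when $\chi$ is small \cite{AZKS,Krev}. Random matrix models with these features are obtained either by breaking the invariance of a Gaussian ensemble \cite{MNS,GV}, or by keeping the invariance and using a potential that grows as $\log^2x$ \cite{MCIN}. Kravtsov and Muttalib conjectured that the two constructions agree near the Wigner--Dyson limit \cite{KM}. For general Dyson index $\beta$ the common description should be a Luttinger liquid at a small positive temperature \cite{KT,FK,Krev}. For the invariant ensembles, the analytical evidence comes from solvable weights at $\beta=2$, and from inserting a semiclassical kernel into the Gaussian formulas for $\beta=1,4$ \cite{Nish}.

Garc\'{\i}a-Garc\'{\i}a \cite{GG} asked how a hard edge changes this picture. A semiclassical calculation at $\beta=2$ indicated that the chiral ensemble with a $\log^2x$ potential has bounded number variance, arbitrarily far from the edge. He related this to the ghost correlations between $x$ and $-x$ found by Canali and Kravtsov \cite{CK}.

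Here we treat both ensembles, for every $\beta>0$ and every potential in the class (\ref{V}) below. We prove that the Hermitian level compressibility exists, is positive, and depends on the potential only through $\gamma$. For small $\gamma$ we find the leading term of the number variance throughout the crossover from the Dyson--Mehta logarithm to linear growth in the Hermitian case, and to saturation in the chiral case. We also prove the relation between $\chi$ and the gap probability as $\gamma\to0$.

The argument has three steps. We first bound the fluctuations of the electrostatic field, uniformly in the matrix size, by Lagrange interpolation. We then prove an interlacing principle valid for every $\beta$: one external charge changes the number of positive levels by at most one. This makes the counts in adjacent intervals independent up to an error that does not grow with their length. Finally we compute the variance on intervals of moderate length from a loop equation, and the second step carries the answer to all lengths.

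Several related results are known. For $\beta=2$, exact kernels and their crystalline structure are studied in \cite{MCIN,BBP,For}, and saturation of the variance of related determinantal processes in \cite{Jsat,Ber}. Tightness of the charge in quasi one-dimensional Coulomb systems is proved in \cite{AJJ}. For general $\beta$ with strong confinement, loop equations \cite{J98} give logarithmic fluctuations of the counting function \cite{BMP} and the fluctuations of filling fractions \cite{BG}. In those works the density diverges on a fixed support. In our problem the density per unit of $\log x$ stays fixed while the number of scales diverges. The use of random Lagrange polynomials is borrowed from Ameur \cite{Am}, and Lemma \ref{cells} is close in spirit to Thoma's overcrowding estimates \cite{Th}.

\section{Definition of the model}

In this section we define the two ensembles, unfold their spectra and state the results.

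Fix $\beta,\gamma>0$. Let $V:\R\to\R$ be even, measurable, locally bounded and $C^2$ for large $x$, with
\begin{equation}\label{V}
\lim_{x\to\infty}x\,(xV'(x))'=2/\gamma .
\end{equation}
The Hermitian and chiral ensembles have densities proportional to
\[
\prod_{i<j}|x_i-x_j|^\beta\prod_ie^{-V(x_i)}\ \text{ on }\R^N,\qquad
\prod_{i<j}|x_i^2-x_j^2|^\beta\prod_ix_i^\alpha e^{-V(x_i)}\ \text{ on }(0,\infty)^N,
\]
where $\alpha>-1$. The model of \cite{GG} is the chiral ensemble with $\beta=2$, $\alpha=1$ and $V=\gamma^{-1}\operatorname{arcsinh}^2x$.

The spectrum is $X=\{x_i\}$ in the Hermitian case and $X=\{\pm x_i\}$ in the chiral case. It has $mN$ points, with $m=1$ and $m=2$ respectively. We write the weight, $e^{-V}$ or $|x|^\alpha e^{-V}$, as $e^{-\beta q(x)}$, and put
\[
t_x=\log|x|,\qquad Q(t)=q(e^t),\qquad \rho=\frac1{\beta\gamma},\qquad g=\frac{\beta\gamma}2 .
\]
Thus $Q''\to2\rho$. In the mean field approximation there are $Q'(a)$ levels with $t_x\le a$, and each half-line carries $\rho$ levels per unit of $t$.

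A \emph{bulk limit} is a limit along pairs $(N,a)$ with
\[
a\to\infty,\qquad mN-Q'(a)\to\infty .
\]
This covers the usual order, $N\to\infty$ followed by $a\to\infty$. Let $\cN_L$ be the number of positive levels with $a<t_x\le a+L/\rho$. Let $\cN_L^{\rm sym}$ count the levels of both signs in the same range, and let $\cN_{\rm edge}$ count those in $(0,e^a]$. We shall see that, after centering $\cN_{\rm edge}$, these variables converge along subsequences, in law and with all moments. The theorems refer to any such limit.

\begin{theorem}\label{T1}
Let $\beta,\gamma>0$. There is a number $\chi=\chi(\beta,\gamma)>0$ such that, in every bulk limit of the Hermitian ensemble,
\[
\E\,\cN_L=L+O(1),\qquad \sqrt{\Var\cN_L}=\sqrt{\chi L}+O(1),
\]
and $(\cN_L-L)/\sqrt{\chi L}$ tends in law to a standard Gaussian as $L\to\infty$. The variance of $\cN_L^{\rm sym}$ is $O(1)$. In the chiral ensemble the variances of $\cN_L$ and $\cN_{\rm edge}$ are $O(1)$. The implied constants depend only on $\beta$ and $\gamma$.
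\end{theorem}

\begin{theorem}\label{T2}
For every $\beta>0$ there is $\gamma_0>0$ such that the following holds in every bulk limit, for $\gamma\le\gamma_0$ and $L\ge10$. Put
\[
S_{\rm H}=\log\frac{\sinh gL}{g},\qquad S_{\rm ch}=\log\frac{\tanh gL}{g}.
\]
In the Hermitian ensemble,
\begin{align}
\Var\cN_L&=\frac{2S_{\rm H}}{\beta\pi^2}\Bigl(1+O\bigl(S_{\rm H}^{-1/3}+\gamma^{1/9}\bigr)\Bigr),\qquad
\chi=\frac{\gamma}{\pi^2}\bigl(1+O(\gamma^{1/9})\bigr),\label{sinh}\\
\Var\cN_L^{\rm sym}&=\frac{4S_{\rm ch}}{\beta\pi^2}\Bigl(1+O\bigl(S_{\rm ch}^{-1/3}\bigr)\Bigr).\label{sym}
\end{align}
In the chiral ensemble,
\begin{align}
\Var\cN_L&=\frac{2S_{\rm ch}}{\beta\pi^2}\Bigl(1+O\bigl(S_{\rm ch}^{-1/3}\bigr)\Bigr),\label{tanh}\\
\Var\cN_{\rm edge}&=\frac{\log(1/g)}{\beta\pi^2}\Bigl(1+O\bigl(\log^{-1/3}(1/g)\bigr)\Bigr).\label{edge}
\end{align}
The implied constants depend only on $\beta$.
\end{theorem}

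\begin{theorem}\label{T3}
For $\gamma\le\gamma_0(\beta)$, in every bulk limit of the Hermitian ensemble,
\[
\limsup_{L\to\infty}\Bigl|\frac1L\log\Pp(\cN_L=0)+\frac{\pi^2}{2\gamma}\Bigr|\le C_\beta\log^3(1/\gamma).
\]
\end{theorem}

Below, $c$ and $C$ depend only on $\beta$ and on a positive lower bound for $\rho$. Further dependence is shown by subscripts or stated. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\sd$ for its standard deviation.

\section{Fluctuations of the electrostatic field}

In this section we compare the characteristic polynomial with its mean field value.

Write points of the upper half-plane as $z=e^\zeta$, with $\zeta=t+i\theta$ and $0<\theta<\pi$. Harmonic measure from $z$ has density
\[
p_z(y)=\frac{|y|\Im z}{\pi|y-z|^2}
\]
with respect to $dt_y$. Let $B$ be the Poisson integral of $q$, and set
\[
P(z)=\prod_{x\in X}(z-x),\qquad U=\log|P|-B,\qquad \delta=2\partial_\zeta U .
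\]
The function $\delta$ is analytic in the strip. Uniformly in $\theta$,
\begin{equation}\label{gradB}
2\partial_\zeta B=Q'(t)+2i\rho(\theta-\pi/2)+o(1),\qquad t\to\infty .
\end{equation}
Indeed, for a quadratic $Q$ this is exact. The remainder $Q(t+s)-Q(t)-Q'(t)s-\rho s^2$ is bounded by $C_Vs^2$ and tends to zero for each $s$. The gradient of the Poisson kernel is $O(\sinh^{-2}(s/2))$, so dominated convergence applies.

For $x\in X$ let $P_x$ be $P/(z-x)$ in the Hermitian case and $P/(z^2-x^2)$ in the chiral case, and put $U_x=\log|P_x|-B$. In the chiral case give the $x_i$ independent random signs. The density of $x_i$ given the others is then $f(y)=Z^{-1}e^{\beta U_{x_i}(y)}$ on $\R$ in both cases. Jensen's inequality for harmonic measure gives
\[
\int p_z(y)f(y)\,dy\ge Z^{-1}|z|\,e^{\beta U_{x_i}(z)} .
\]
Consequently, for any map $x\mapsto z(x)$ into the upper half-plane, and any functions $k_x\ge0$ that depend on the configuration only through $P_x$,
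\begin{equation}\label{key}
\E\sum_{x\in X}k_x(x)\,e^{\beta(U_x(z(x))-U_x(x))}\le\E\sum_{y\in X}\int k_y(x)\,p_{z(x)}(y)\,\frac{dx}{|z(x)|}.
\end{equation}

\subsection{The number of levels in a cell}

Put $\eta=\min(1,\rho^{-1})/100$. Divide $\R$ into a central cell $[-x_*,x_*]$, with $x_*$ large, and cells of length $\eta/2$ in $t$ on the two remaining half-lines. Let $n_J$ be the number of levels in the cell $J$, and $b_0=\frac\beta4\log2$.

\begin{lemma}\label{cells}
We have $\E e^{b_0n_J}\le C_V$ for all $N$ and $J$. For all $N$ and all sufficiently distant cells, $\E e^{b_0n_J}\le C$, and in the Hermitian case
\begin{equation}\label{pairs}
\E\sum_{x\in X\cap J}\ \sum_{y\in X,\,y\ne x}\log_+\frac{\eta}{|t_x-t_y|}\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be noncentral. For $x\in J$ let $z(x)$ be $x$ rotated by the angle $\eta$ into the upper half-plane. By (\ref{gradB}), $B(z(x))-q(x)\le1$. With $s=t_x-t_y$, the ratio $|z(x)-y|^2/|x-y|^2$ equals
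\[
1+\frac{\sin^2(\eta/2)}{\sinh^2(s/2)}\quad(xy>0),\qquad 1-\frac{\sin^2(\eta/2)}{\cosh^2(s/2)}\quad(xy<0).
\]
The first expression is at least $2$ when $y\in J$. Hence
\[
\beta\bigl(U_x(z(x))-U_x(x)\bigr)\ge2b_0n_J-W_J-C,\qquad W_J=\beta\eta^2\sum_{y\in X}\sup_{x\in J}e^{-|t_x-t_y|}.
\]
By the choice of $\eta$, $W_J\le\frac{b_0}2\sum_{J'}\pi_{JJ'}n_{J'}$ for a probability vector $\pi_{J\cdot}$ that decays exponentially with the distance in $t$. With $k=1_J$, the right side of (\ref{key}) is at most $C\sum_{J'}\pi'_{JJ'}\E n_{J'}$ for another such vector. Put $\mu_J=\E e^{b_0n_J}$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{self}
\mu_J^2\le\E e^{2b_0n_J-W_J}\;\E e^{W_J}\le\Bigl(1+C\sum_{J'}\pi'_{JJ'}\log\mu_{J'}\Bigr)\sum_{J'}\pi_{JJ'}\mu_{J'} .
\end{equation}

For the central cell take $z(x)=x+2ix_*$ and $k=e^{-\beta q}1_J$. All distances to levels increase, and those to levels in $J$ increase by a factor at least $\sqrt2$. This gives (\ref{self}) with $W_J=0$ and a constant $C_V$.

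For fixed $N$ the supremum $\mu$ of the $\mu_J$ is finite, and $\mu\le1+C_V\log\mu$. So it is bounded uniformly in $N$. The upper limit $\mu_\infty$ of $\sup_N\mu_J$ over distant cells then satisfies $\mu_\infty\le1+C\log\mu_\infty$, and is bounded by $C$.

For (\ref{pairs}), take for $k_x$ the inner sum times $1_Je^{W_J}$, with $W_J$ computed without $x$. Let $n'$ count the levels within $2\eta$ of $J$ in the variable $t$. The right side of (\ref{key}) is at most $C\,\E[e^{W_J}n'\sum_{J'}\pi'_{JJ'}n_{J'}]$, which is bounded by H\"older's inequality.
\end{proof}

\subsection{The oscillation of the potential}

From now on we divide the spectrum by $e^a$, so that $t$ is measured from $a$.

\begin{lemma}\label{osc}
Let $z_0=e^{t_0+i\theta_0}$ with $\sin\theta_0\ge\eta/2$, and let $z$ be within hyperbolic distance $r$ of $z_0$. Far enough along any bulk limit,
\[
\E\exp\Bigl(\tfrac{\beta}{1+\beta}\,|U(z)-U(z_0)|\Bigr)\le C_r(1+\rho\sin\theta_0)^C .
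\]
\end{lemma}

\begin{proof}
We bound $U(z_0)-U(z)$ from above. The same argument works with the points exchanged. Constants in this proof may depend on $r$. By a reflection and a dilation we take $t_0=0$ and $\theta_0\le\pi/2$. For the dilated potential, $Q(t)-Q(0)-Q'(0)t\to\rho t^2$ locally uniformly, and both $Q'(0)$ and $mN-Q'(0)$ tend to infinity.

Put $\Delta(x)=(1+\rho|x-1|)/|x|^{1/2}$. Then $\Delta\ge ce^{|t_x|/2}$ and $\int\Delta^{-4}dx\le C/\rho$. Lemma \ref{cells} gives $\E\sum_yp_{z_0}(y)\le C\rho$. By (\ref{key}) and Lemma \ref{cells},
\[
A_1=\sum_{x\in X}\Delta(x)^{-4}e^{\beta(U_x(z_0)-U_x(x))},\qquad A_2=\sum_{x\in X}\Delta(x)^{-4}
\]
both have expectation at most $C$.

Next we construct a polynomial to interpolate. Let
\[
R(z)=\prod_{j=1}^M\bigl(1-ize^{-j/(2\rho)}\bigr)\bigl(1+iz^{-1}e^{-j/(2\rho)}\bigr).
\]
Its zeros are $-iy_j$, where $y_j=e^{j/(2\rho)}$ and $0<|j|\le M$. On the real axis $\log|R|$ increases with $M$. Comparing the sum with an integral shows that its limit lies between $\rho t^2+c_\rho-|t|-1$ and $\rho t^2+c_\rho$, where $c_\rho=\pi^2\rho/12$. In the upper half-plane $\log|R|$ is the Poisson integral of its boundary values. Fix $M$ large and put
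\[
T_0(z)=e^{Q(0)-c_\rho}z^{\lfloor Q'(0)\rfloor}R(z).
\]
Far enough along the bulk limit $T_0$ is a polynomial, and
\[
|T_0(z)|\ge ce^{B(z)},\qquad |T_0(x)|\le e^{q(x)+|t_x|+1}\quad(x\in\R\setminus\{0\}).
\]
The second bound follows from local convergence on any compact range of $t$. Outside a large one, $\log|R|\le M(|t|+1)$, whereas $Q(t)-Q(0)-Q'(0)t\ge2M|t|$. The last inequality holds because the undilated $Q$ has $Q''\ge\rho$ near $+\infty$ and grows at most linearly at $-\infty$.

To localize $T_0$, fix an even integer $\kappa\ge8+4/\beta$. For each residue $\nu$ modulo $\kappa$ let $\Theta_\nu(z)=\prod_{j\equiv\nu}(z-iy_j)/(z+iy_j)$, and put
\[
T(z)=T_0(z)\,z^{\kappa/2}\prod_\nu\frac{\Theta_\nu(z)-\Theta_\nu(1)}{\rho(z-1)} .
\]
This is a polynomial of degree less than $mN$. On the real axis $|\Theta_\nu|=1$ and $|\Theta_\nu'(x)|\le C\rho/|x|$. At our point $z$ we have $|\Theta_\nu|\le e^{-c\rho\eta}\le1-c$. Therefore
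\[
|T(x)|\le Ce^{q(x)}\Delta(x)^{2-\kappa},\qquad |T(z)|\ge ce^{B(z)}(1+\rho\theta_0)^{-\kappa}.
\]

Lagrange's formula reads
\[
\frac{T(z)}{P(z)}=\sum_{x\in X}\frac{T(x)}{P'(x)(z-x)} .
\]
In the Hermitian case,
\[
\frac{e^{U(z_0)+q(x)}}{|P'(x)|\,|z_0-x|}=e^{U_x(z_0)-U_x(x)}\le\bigl(A_1\Delta(x)^4\bigr)^{1/\beta}.
\]
In the chiral case there is an extra factor $|z_0+x|/(2|x|)\le C\Delta(x)^2$ on the right. Since $|z_0-x|\le C|z-x|$, we obtain
\[
e^{U(z_0)-U(z)}\le C(1+\rho\theta_0)^\kappa A_1^{1/\beta}A_2 .
\]
H\"older's inequality completes the proof.
\end{proof}

The gradient estimate for harmonic functions now gives, for every finite $p$,
\begin{equation}\label{delta}
\|\delta(t+i\theta)\|_p\le C_p\frac{\log(2+\rho\sin\theta)}{\sin\theta},\qquad \eta\le\theta\le\pi-\eta .
\end{equation}

\subsection{The limiting spectrum}

Let $h(t)$ be the number of levels with $t_x\le t$, minus $Q'(t)$, both computed after the dilation. By (\ref{gradB}), up to a deterministic $o(1)$,
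\begin{equation}\label{deltah}
\delta(\zeta)=h(t)+\sum_{x\in X}\Bigl(\frac{z}{z-x}-1_{t_x\le t}\Bigr)-2i\rho(\theta-\pi/2).
\end{equation}
The summands decay as $e^{-|t-t_x|}$. By Lemma \ref{cells} and (\ref{delta}), the local counts and $h(t)$ have bounded moments of all orders. So $(X,h)$ converges in law along a subsequence.

We work with such a limit in the rest of the paper. Formula (\ref{deltah}) is then exact, and the bounds of Lemmas \ref{cells} and \ref{osc} hold at every $t$, with constants independent of $V$. The counting measure of the $t_x$ is $2\rho\,dt+dh$, and $h(t)+2\rho t$ is a deterministic constant modulo $1$.

Condition on the levels outside a window $t_1<t_x\le t_2$, and on $h(t_1)$ and $h(t_2)$. In the Hermitian case the levels in the window have density proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_iu(x_i)$, where
\begin{equation}\label{gibbs}
u(x)=|x|^{\beta h(t_1)}e^{-\beta\rho(t_x-t_1)^2}\prod_{t_y\le t_1}\Bigl|1-\frac yx\Bigr|^\beta\prod_{t_y>t_2}\Bigl|1-\frac xy\Bigr|^\beta .
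\end{equation}
In the chiral case the same holds for the positive levels, with $|x_i^2-x_j^2|^\beta$. This is the limit of the formula at finite $N$, since Lemma \ref{cells} controls the tails of the products uniformly. It holds first for windows whose ends carry no atom of the intensity. It then shows that there are no such atoms.

Let $\cN(I)$ count the positive levels with $t_x\in I=(t_1,t_2]$, and put $\ell=t_2-t_1$. The argument principle gives
\begin{equation}\label{arg}
\cN(I)-\rho\ell=-\frac1\pi\Im\int_{t_1}^{t_2}\delta\,d\zeta,\qquad h(t)=\frac1\pi\int_0^\pi\Re\delta(t+i\theta)\,d\theta,
\end{equation}
where the first path lies in the strip and is vertical at its ends.

A level at distance $s$ in $t$ contributes at most $C\min(1,\eta^2\sinh^{-2}(s/2))$ to the integral $\int_0^\eta\Re(\delta(t+i\theta)-\delta(t+i\eta))\,d\theta$. So Lemma \ref{cells} and (\ref{delta}) give
\begin{equation}\label{vert}
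\Bigl\|\int_0^\theta\Re\delta(t+i\theta')\,d\theta'\Bigr\|_p\le C_p\log^2(2+\rho\theta),\qquad\eta\le\theta\le\pi/2,
\end{equation}
and the same near $\theta=\pi$. Take the path in (\ref{arg}) at height $\min(\ell,1/2)$, or use Lemma \ref{cells} if $\ell<\eta$. We find
\begin{equation}\label{disc}
\|h(t)\|_p\le C_p\log^2(2+\rho),\qquad \|\cN(I)-\rho\ell\|_p\le C_p(1+\ell)\log^2\bigl(2+\rho\min(\ell,1)\bigr).
\end{equation}
Put $D=\rho^{1/100}$. A grid of mesh $\eta$ and a large value of $p$ give
\begin{equation}\label{sup}
\Bigl\|\sup_{0<s\le1}\bigl|\cN((t,t+s])-\rho s\bigr|\Bigr\|_2\le CD .
\end{equation}
The same bounds hold for the negative levels.

We have $\cN_L^{\rm sym}=2L+h(L/\rho)-h(0)$. In the chiral case $\cN_L=\cN_L^{\rm sym}/2$, and $\cN_{\rm edge}$ is $h(0)/2$ plus a constant. Thus (\ref{disc}) proves the bounded variances in Theorem \ref{T1}. With the symmetry $x\mapsto-x$ it also gives $\E\,\cN_L=L+O(1)$.

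\section{Existence of the level compressibility}

In this section we complete the proof of Theorem \ref{T1}. Only the Hermitian ensemble is involved.

\subsection{Interlacing for general $\beta$}

Let $u\ge0$ be a nonzero integrable weight on $[-b,b]$. Denote by $Y(u,n)$ the number of positive points in the $n$-point $\beta$-ensemble with this weight. We write $\preceq$ for stochastic order. Two variables are \emph{$k$-close} if $Y-k\preceq Y'\preceq Y+k$. Their quantile coupling then has $|Y-Y'|\le k$.

\begin{lemma}\label{inter}
$Y(u,n)$ and $Y(u,n+1)$ are $1$-close. Suppose that $ue^{\beta\phi}$ is integrable and $(b-|x|)|\phi'(x)|\le k$ on $(-b,b)$, with $k$ an integer. Then $Y(u,n)$ and $Y(ue^{\beta\phi},n)$ are $2k$-close.
\end{lemma}

\begin{proof}
We use the following form of Holley's inequality \cite{KR}. If two probability densities on $\R^n$ satisfy $f_1(x)f_2(y)\le f_1(x\wedge y)f_2(x\vee y)$, then $f_2$ stochastically dominates $f_1$. The cone $x_1<\dots<x_n$ is a lattice, and $\partial_i\partial_j\log(x_j-x_i)>0$. Hence multiplying the weight by a nondecreasing function increases the ordered points stochastically.

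Take $n+1$ points and condition on the largest one, $y$. The others have weight $u(x)(y-x)_+^\beta$, and $(y-x)_+/(b-x)$ is nonincreasing. If instead we condition on the smallest point, the weight of the others is multiplied by a nondecreasing function. These observations give
\[
Y(u,n)-1\preceq Y(u,n+1)-1\preceq Y\bigl((b-x)^\beta u,n\bigr)\preceq Y(u,n).
\]
This proves the first claim, and shows that a factor $(b-x)^\beta$ lowers $Y$ by at most one. By reflection, a factor $(b+x)^\beta$ raises it by at most one. Since $\phi+k\log(b+x)-k\log(b-x)$ is nondecreasing,
\[
Y(u,n)-k\preceq Y\bigl((b-x)^{k\beta}u,n\bigr)\preceq Y\bigl((b+x)^{k\beta}ue^{\beta\phi},n\bigr)\preceq Y(ue^{\beta\phi},n)+k .
\]
Exchanging the two weights gives the other inequality.
\end{proof}

\subsection{Approximate independence}

Choose $t_1,t_2$ in the deterministic lattice, of spacing $1/(2\rho)$, on which $h$ takes integer values. Put $n=2\rho(t_2-t_1)$. Define a reference ensemble of $n$ points in the window as follows. In (\ref{gibbs}) set $h(t_1)=0$, and replace the outside levels by the measure $\rho\,dt$ on each half-line. Let $Y_n$ be its number of positive points. By dilation invariance, the law of $Y_n$ depends only on $\beta$, $\rho$ and $n$.

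We pass from the conditional law (\ref{gibbs}) to the reference law in three steps.

First replace the outer levels. Put $b=e^{t_2}$. The two weights differ by a factor $e^{\beta\phi}$, and integration by parts gives
\[
|\phi'(x)|\le\sum_\pm\int_b^\infty\frac{|D_\pm(y)|}{(y-|x|)^2}\,dy .
\]
Here $D_\pm(y)$ is the number of levels in $\pm(b,y]$, minus $\rho\log(y/b)$. Therefore
\[
\sup_{|x|<b}(b-|x|)|\phi'(x)|\le C\sum_\pm\sum_{j\ge1}e^{-j}\sup_{y\le be^j}|D_\pm(y)| .
\]
By (\ref{sup}) this has $L^2$ norm at most $CD$, and Lemma \ref{inter} applies.

Second, replace the inner levels in the same way, using the variable $1/x$. This change of variable preserves signs and maps $\beta$-ensembles to $\beta$-ensembles.

Third, remove the two charges. The window contains $n+h(t_2)-h(t_1)$ points. A unit change of $h(t_2)$ changes this number by one and leaves the weight unchanged. A unit change of $h(t_1)$ does the same in the variable $1/x$. By Lemma \ref{inter}, each unit changes the count by at most one. We make the changes that add points first.

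Thus the conditional law of $\cN(I)$ is $k$-close to $Y_n$, for a random $k$ with $\|k\|_2\le CD$. The conditional quantile coupling gives
\begin{equation}\label{indep}
\|\cN(I)-Y\|_2\le CD,
\end{equation}
where $Y$ has the law of $Y_n$ and is independent of the levels outside the window. The bound does not depend on the length of $I$.

Let $\lambda_n$ be the centered law of $Y_n$, and let $d_2$ be the quadratic Wasserstein distance. Apply (\ref{indep}) to two adjacent intervals and to their union. This gives
\[
d_2(\lambda_{n+n'},\lambda_n*\lambda_{n'})\le CD .
\]
For centered laws $d_2^2$ is subadditive under convolution. So $r_k=k^{-1/2}d_2(\lambda_{kn},\lambda_n^{*k})$ satisfies
\[
r_k\le\max(r_{\lfloor k/2\rfloor},r_{\lceil k/2\rceil})+CDk^{-1/2},\qquad r_1=0,
\]
and hence $r_k\le CD$ for all $k$.

Put $s_n=\sd(Y_n)/\sqrt n$. We have shown that $|s_{kn}-s_n|\le CD/\sqrt n$. Comparing $s_n$ and $s_{n'}$ with $s_{nn'}$ shows that $s_n$ has a limit $s$, and that $|s_n-s|\le CD/\sqrt n$. Define $\chi=2s^2$, which depends only on $\beta$ and $\gamma$. Moving the ends of an interval to the lattice costs $O(1)$ in $L^2$. So for every interval of length $\ell$,
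\begin{equation}\label{chi}
\bigl|\sd\cN(I)-\sqrt{\chi\rho\ell}\,\bigr|\le CD .
\end{equation}
The central limit theorem for $\lambda_n^{*k}$ and the bound $r_k\le CD$ give the Gaussian limit, on letting $k\to\infty$ and then $n\to\infty$. It remains to show that $\chi>0$.

\subsection{Positivity}

Condition on all the moduli, and on the signs outside the window. By (\ref{gibbs}) the signs $\sigma_i$ inside form an Ising system with weight $e^{-H}$, where
\begin{equation}\label{ising}
H=\sum_{i<j}K(t_i-t_j)\sigma_i\sigma_j,\qquad K(t)=\frac\beta2\log\coth\frac{|t|}2=\beta\sum_{k\ge1,\ k\text{ odd}}\frac{e^{-k|t|}}k .
\end{equation}
The sum is over pairs with at least one member in the window. We write $K_{ij}=K(t_i-t_j)$.

Let $c_i$ be the conditional probability, given the other signs, of the sign opposite to $\sigma_i$. Put $A=\sum\sigma_i$ and $A'=\sum\sigma_ic_i$, both summed over the window. If $f^{(i)}$ denotes $f$ with $\sigma_i$ reversed, detailed balance gives
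\[
\E[A'f]=\tfrac12\E\sum_i\sigma_ic_i(f-f^{(i)}).
\]
Hence $\E A'=0$ and $\E[AA']=\E\sum c_i$. Reversing $\sigma_i$ changes $c_j$ by at most $\min(1,K_{ij})$ for $j\ne i$. So Lemma \ref{cells} gives $\E A'^2\le C_\rho\ell$ for $\ell\ge1$.

Moreover $c_i\ge\frac12\exp(-2\sum_{j\ne i}K_{ij})$, and $\E\sum_i\sum_{j\ne i}K_{ij}\le C_\rho\ell$ by Lemma \ref{cells}. The mean number of levels in the window is $2\rho\ell+O_\rho(1)$. By Jensen's inequality, $\E\sum c_i\ge c_\rho\ell$ for large $\ell$, for some $c_\rho>0$. The Cauchy--Schwarz inequality shows that $\Var A$ grows at least linearly in $\ell$. Since $A-2\cN(I)$ has bounded variance, $\chi>0$. This proves Theorem \ref{T1}.\qed

\section{Calculation of the number variance}

In this section we prove Theorem \ref{T2}. We assume that $\rho$ is large.\subsection{The loop equation}

Let $\mathcal C$ be a real linear combination of oriented segments in $\eta<\Im\zeta<\pi-\eta$. Each segment is vertical, or horizontal at height at most $1/2$. Let the boundary of $\mathcal C$ be $\sum_ke_k[w_k]$, so that $\sum e_k=0$, and assume that
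\begin{equation}\label{neutral}
\sum_ke_k\Re w_k=0 .
\end{equation}
In the chiral case assume also that the set of pairs $(w_k,e_k)$ is invariant under $(w,e)\mapsto(\bar w+i\pi,-e)$. Define
\[
F=\frac1\pi\Im\int_{\mathcal C}\delta\,dw,\qquad
\Psi(\zeta)=\frac1{2\pi}\int_{\mathcal C}\Bigl(\coth\frac{\zeta-w}2\,dw+\coth\frac{\zeta-\bar w}2\,d\bar w\Bigr).
\]
On the two boundary lines of the strip,
\begin{equation}\label{Psi}
\Psi(\zeta)=-\frac2\pi\sum_ke_k\log\Bigl|\sinh\frac{\zeta-\bar w_k}2\Bigr| .
\end{equation}
By (\ref{neutral}), $\Psi$ decays exponentially as $|t|\to\infty$. We identify a level with its point $t_x$ or $t_x+i\pi$ on these lines, and write $p_k$ for $p_z$ at $z=e^{w_k}$.

\begin{lemma}\label{loop}
We have
\begin{equation}\label{var}
\Var F=\frac m{2\pi\beta\rho}\,\E\sum_{x\in X}\Psi(x)\sum_ke_kp_k(x)+O(\mathcal E\sd F),
\end{equation}
where
\[
\mathcal E=\frac1\rho\int_{\mathcal C}\frac{\log^2(2+\rho\sin\Im w)}{\sin^2\Im w}\,|dw|+\frac{\log^2\rho}\rho\int_\R\bigl(|\Psi(t+i)|+|\Psi(t+i\pi-i)|\bigr)\,dt .
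\]
\end{lemma}

\begin{proof}
Let $\psi=\Psi$ on the lower line and $\psi=-\Psi$ on the upper line. In the chiral case $\psi$ is the same function of $t$ on both lines. Make the change of variables $t_i\mapsto t_i+\epsilon\psi(t_i)$ in (\ref{gibbs}), and differentiate at $\epsilon=0$. The result is
\begin{equation}\label{ward}
\E[(F-\E F)\Xi]=-\E\,\partial_\psi F,\qquad \Xi=\sum_i\bigl(\psi'(t_i)+\psi(t_i)(1+\beta f_i)\bigr).
\end{equation}
Here $f_i$ is the $t$-derivative of $U_{x_i}$ along its line at $x_i$, and in the chiral case $i$ runs over the positive levels. One first takes $\psi$ of compact support. The cutoff is then removed by Lemma \ref{cells} and (\ref{disc}), since close pairs enter only through difference quotients of $\psi$. Differentiating $\arg(z-x)$ in $x$ gives
\[
\partial_\psi F=\sum_{x\in X}\Psi(x)\sum_ke_kp_k(x).
\]

By (\ref{deltah}), $\Phi=\delta-i\pi\rho$ is real and meromorphic along the lower line, and $\Phi=\delta+i\pi\rho$ is so along the upper line. Near a level $\zeta_i$,
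\[
\Phi=(\zeta-\zeta_i)^{-1}+m/2+f_i+O(\zeta-\zeta_i).
\]
It follows that $m\Xi$ is the sum, over both lines, of the residues of
\[
\tfrac\beta2\psi\Phi^2+\bigl(1-\tfrac\beta2\bigr)\psi'\Phi+\bigl(1-\tfrac{\beta m}2\bigr)\psi\Phi .
\]
Let $\int_-$ and $\int_+$ denote integrals along $\R+i\eta$ and $\R+i(\pi-\eta)$. Schwarz reflection and an integration by parts give
\[
m\Xi=\beta\rho\Re\Bigl(\int_--\int_+\Bigr)\Psi\delta\,d\zeta-\frac1\pi\Im\Bigl(\int_-+\int_+\Bigr)\Psi G\,d\zeta+\text{const},
\]
where the constant is deterministic and
\[
G=\tfrac\beta2\delta^2-\bigl(1-\tfrac\beta2\bigr)\delta'+\bigl(1-\tfrac{\beta m}2\bigr)\delta .
\]
By the residue theorem the first term equals $-2\pi\beta\rho F$. In the second term move the contours to heights $1$ and $\pi-1$. This produces integrals of $G$ over the parts of $\mathcal C$ that are crossed. By (\ref{delta}) and the corresponding bound for $\delta'$,
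\[
\|G(t+i\theta)\|_2\le C\log^2(2+\rho\sin\theta)/\sin^2\theta .
\]
So the second term has $L^2$ norm at most $C\rho\mathcal E$. Substitution in (\ref{ward}) proves the lemma.
\end{proof}

The right side of (\ref{Psi}) is bounded and harmonic inside the strip. If the sum over levels in (\ref{var}) is replaced by $\rho\,dt$ on both lines, the first term therefore becomes
\begin{equation}\label{v}
v=-\frac m{\beta\pi^2}\sum_{j,k}e_je_k\log\Bigl|\sinh\frac{w_j-\bar w_k}2\Bigr| .
\end{equation}

In each application below $S\ge2$ is the logarithm appearing in Theorem \ref{T2}, and we set $\theta=S/\rho$. The points $w_k$ are at distance $\theta$ from a boundary line, apart from two auxiliary points at height $1/2$ with $|e_k|\le\rho^{-1/3}$. Formula (\ref{Psi}) gives $|\Psi|\le CS$ and $|\Psi'|\le C/\theta$ on the boundary. Also $|p_k'|\le Cp_k/\theta$.

We integrate by parts, using (\ref{disc}) for intervals that start at $\Re w_k$. The error made in the replacement is then at most
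\[
\frac{CS}{\rho\theta}\sum_k|e_k|\int p_k\,(1+|t-\Re w_k|)\log^2(2+\rho|t-\Re w_k|)\,dt\le C\log^2S .
\]
Thus
\begin{equation}\label{final}
\Var F=v+O(\log^2S)+O(\mathcal E\sd F).
\end{equation}

\subsection{The chiral ensemble and symmetric windows}

Put $\ell=L/\rho=2gL$, $t_1=0$, $t_2=\ell$ and $S=S_{\rm ch}$. Then $\theta\le\min(\ell,1/2)$. Let $\mathcal C$ be the segment from $t_2+i\theta$ to $t_2+i(\pi-\theta)$, minus the same segment at $t_1$. It satisfies (\ref{neutral}) and the chiral symmetry.

By (\ref{arg}) and (\ref{vert}), $F$ differs from $h(t_2)-h(t_1)$ by $O(\log^2S)$ in $L^2$. At heights $1$ and $\pi-1$ the function $\Psi$ is bounded, and it decays exponentially away from $t_1$ and $t_2$. Hence $\mathcal E\le C$, uniformly in $\ell$. Formula (\ref{v}) gives
\[
v=\frac{4m}{\beta\pi^2}\log\frac{|\sinh(\ell/2+i\theta)|}{\sin\theta\,\cosh(\ell/2)}=\frac{4mS}{\beta\pi^2}+O(\log S).
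\]
By (\ref{final}),
\[
\sd\bigl(h(t_2)-h(t_1)\bigr)=\sqrt{4mS/(\beta\pi^2)}+O(\log^2S).
\]
For $m=1$ this gives (\ref{sym}). For $m=2$ we divide by two and obtain (\ref{tanh}).

With a single segment and $S=\log(1/g)$ we get $v=\frac{2m}{\beta\pi^2}\log(1/\sin\theta)$. The same argument gives (\ref{edge}).

\subsection{The Hermitian ensemble}

Now let $S=S_{\rm H}$, and suppose first that $\ell\le\rho^{1/4}$. Again $\theta\le\min(\ell,1/2)$. Let $\mathcal C_1$ be the path that rises from $i\theta$ to height $\min(\ell,1/2)$, runs horizontally, and descends to $\ell+i\theta$. It violates (\ref{neutral}), because no displacement along the lines moves a level from one half-line to the other.

We compensate on a longer interval. Let $\Lambda=\rho^{2/3}$, let $\mathcal C_2$ be the segment from $i/2$ to $\Lambda+i/2$, and take
\[
\mathcal C=-\mathcal C_1+(\ell/\Lambda)\,\mathcal C_2 .
\]
By (\ref{chi}) and (\ref{disc}) at unit length, $\sqrt{\chi\rho}\le CD$. So (\ref{chi}) gives $\sd\cN((0,\Lambda])\le CD\sqrt\Lambda$. With (\ref{arg}) and (\ref{vert}) this yields
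\[
|\sd F-\sd\cN_L|\le C\log^2S+CD\ell/\sqrt\Lambda\le C\log^2S .
\]
At heights $1$ and $\pi-1$ we have $|\Psi|\le C\ell$, with exponential decay outside $[0,\Lambda]$. Therefore
\[
\mathcal E\le C+C\ell\Lambda\rho^{-1}\log^2\rho\le C .
\]
Formula (\ref{v}) gives
\[
v=\frac2{\beta\pi^2}\log\frac{|\sinh(\ell/2+i\theta)|}{\sin\theta}+O(\ell^2/\Lambda)=\frac{2S}{\beta\pi^2}+O(\log S).
\]
We conclude from (\ref{final}) that
\[
\sd\cN_L=\sqrt{2S/(\beta\pi^2)}+O(\log^2S),\qquad\ell\le\rho^{1/4}.
\]
This proves the first part of (\ref{sinh}) in this range.

For $\ell\ge\rho^{1/4}$ we have $S=\ell/2+O(\log\rho)$. Comparing the last formula with (\ref{chi}) at $\ell=\rho^{1/4}$ gives
\[
\sqrt{\chi\rho}=(\beta\pi^2)^{-1/2}+O(D\rho^{-1/8}),\qquad D\rho^{-1/8}\le\rho^{-1/9}.
\]
This is the estimate for $\chi$. Inserting it in (\ref{chi}) proves (\ref{sinh}) for all larger $\ell$, and with it Theorem \ref{T2}.\qed

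\section{Calculation of the gap probability}

In this section we prove Theorem \ref{T3}. The event $\mathcal G=\{\cN_L=0\}$ says that all signs in the window $(0,\ell]$ are negative, so we can use the Ising system (\ref{ising}). We fix a large $\rho$ and let $\ell\to\infty$.

Let $K^*$ be the part $k\le\rho$ of the series for $K$. It is positive definite, and
\[
K^*(0)\le C\log\rho,\qquad\int K^*=\frac{\beta\pi^2}4+O(\rho^{-1}),\qquad 0\le K-K^*\le C\Bigl(1+\log_+\frac\eta{|t|}\Bigr)e^{-\rho|t|}.
\]

\emph{Upper bound.} We first show that $h(t)$ has all exponential moments, uniformly in $t$. Let $f(t)=U(ie^t)$ and $\varphi(s)=(1+e^{-2s})^{-1}$. By (\ref{deltah}),
\[
f'(t)=h(t)+\sum_x\bigl(\varphi(t-t_x)-1_{t_x\le t}\bigr),\qquad f''\ge-2\rho .
\]
So for every $r>0$,
\[
f(t)-f(t-r)-\rho r^2\le rf'(t)\le f(t+r)-f(t)+\rho r^2 .
\]
The exponent $\beta/(1+\beta)$ in Lemma \ref{osc} does not depend on $r$. Hence $f'(t)$ has all exponential moments. So does $h(t)$, because
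\[
|h(t)-f'(t)|\le C\sum_x\bigl(\varphi(t+1-t_x)-\varphi(t-t_x)\bigr)=C\bigl(f'(t+1)-f'(t)+2\rho\bigr).
\]
The same then holds for the counts in unit windows and, by convexity, for their exponentially weighted sums.

Let $\mathcal A$ be the set of levels with $\sqrt\ell<t_x\le\ell-\sqrt\ell$. Outside an event depending only on the moduli, whose probability decays faster than any exponential in $\ell$, we have
\[
|\mathcal A|=2\rho\ell(1+o(1)),\qquad\sum_x\bigl(e^{-|t_x|}+e^{-|t_x-\ell|}\bigr)\le\ell .
\]
The interaction of $\mathcal A$ with the outside of the window is then $o(1)$. On $\mathcal G$ its interaction with the rest of the window is positive.

Condition on the moduli and on the signs outside $\mathcal A$. The energy of the pairs meeting $\mathcal A$ has mean zero under uniform signs, so the partition function is at least $1$. The conditional probability of $\mathcal G$ is therefore at most $\exp(-\sum_{i<j\in\mathcal A}K^*_{ij}+o(1))$. Positive definiteness, applied to the counting measure of $\mathcal A$ minus $2\rho1_{(0,\ell]}dt$, gives
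\[
\sum_{i,j\in\mathcal A}K^*_{ij}\ge4\rho\sum_{i\in\mathcal A}\int_0^\ell K^*(t_i-s)\,ds-4\rho^2\ell\int K^*=4\rho^2\ell\int K^*+o(\ell).
\]
After removing the diagonal we obtain
\[
-\log\Pp(\mathcal G)\ge\bigl(\tfrac12\beta\pi^2\rho^2-C\rho\log\rho\bigr)\ell+o(\ell).
\]

\emph{Lower bound.} Condition on the moduli and on the signs outside the window, which contains $n$ levels. Let $H'$ be the sum of $K-K^*$ over pairs in the window, plus the sum of $K$ over pairs with exactly one member in it. Lemma \ref{cells} gives $\E H'\le C\rho\ell+C_\rho$.

By positive definiteness, every choice of signs has $H\ge-nK^*(0)/2-H'$. There are $2^n$ choices. Jensen's inequality therefore gives
\[
-\log\Pp(\mathcal G)\le\E\Bigl[\frac12\sum_{t_i\in(0,\ell]}\ \sum_jK^*_{ij}+2H'+Cn\log\rho\Bigr].
\]
Since the counting measure is $2\rho\,dt+dh$,
\[
\sum_jK^*(t-t_j)\le2\rho\int K^*+\int|K^{*\prime}(t-s)|\,|h(s)|\,ds .
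\]
The function $|K^{*\prime}|$ varies by a bounded factor across a cell, and its integral is $O(\log\rho)$. By Lemma \ref{cells}, (\ref{disc}) and the Cauchy--Schwarz inequality, the last term contributes $O(\log^3\rho)$ per cell. Thus
\[
-\log\Pp(\mathcal G)\le\bigl(\tfrac12\beta\pi^2\rho^2+C\rho\log^3\rho\bigr)\ell+o(\ell).
\]
Dividing both bounds by $L=\rho\ell$ proves Theorem \ref{T3}.\qed

\section{Discussion of results}

In this section we compare the theorems with the earlier predictions.

For $1\ll L\ll1/g$, both (\ref{sinh}) and (\ref{tanh}) reduce to the Dyson--Mehta law $\frac2{\beta\pi^2}\log L$. Beyond this range, (\ref{sinh}) is the number variance of a Luttinger liquid with parameter $2/\beta$ at temperature $g/\pi$, in the units of \cite{KT,Krev}. Its slope $2g/(\beta\pi^2)$ is the value predicted there. By Theorem \ref{T3}, the upper and lower decay rates of the gap probability, multiplied by $\chi$, tend to $1/2$ as $\gamma\to0$.

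For the chiral ensemble, note that
\[
-\frac{d^2}{dL^2}\log\tanh gL=\frac{g^2}{\sinh^2gL}+\frac{g^2}{\cosh^2gL}.
\]
Up to normalization, these are the two terms of the semiclassical cluster function of \cite{GG} that survive an average over its oscillations. The saturation found there holds for every $\beta$ and $\gamma$. For small $\gamma$, (\ref{edge}) gives the height of the plateau for intervals starting at the hard edge. At $\beta=2$ it is asymptotic to $(2\pi^2)^{-1}\log(1/\gamma)$. The critical chiral model of \cite{GV} has linear number variance, so no potential satisfying (\ref{V}) reproduces it.

The proof also shows why the hard edge is felt in the bulk. In both ensembles the total charge $h(t)$ has bounded fluctuations. In the Hermitian ensemble a level can still choose its sign, and this is the only source of the linear term. Indeed, Theorem \ref{T1} implies that the counts in an interval and in its mirror image have covariance $-\chi L+O(\sqrt L)$ for large $L$. This is the integrated ghost correlation of \cite{CK}. Chiral symmetry removes the choice of sign.

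We have not determined the oscillating terms of the correlation functions, nor the value of $\chi$ away from $\gamma=0$. The agreement with the finite temperature models concerns the number variance and the gap rate. We do not claim that the point processes coincide.

\section{Conclusions}

For every Dyson index, a Hermitian ensemble with a potential satisfying (\ref{V}) has a positive level compressibility that depends only on $\beta$ and $\gamma$. Its chiral counterpart has bounded number variance. Near the Wigner--Dyson limit the two number variances are given, to leading order and uniformly in the length of a long interval, by one formula with $\sinh$ in the first case and $\tanh$ in the second.

\end{document}
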